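# A SHORT PROOF OF A SUFFICIENT CONDITION FOR WEAK SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann proved that a first-order condition with bounded subgradients yields local weak sharp minima of a convex composite function on a normed space, if the inner map is uniformly differentiable and the closed convex candidate set has enough normals. We derive this theorem from the definitions by two estimates, without duality or any other auxiliary result. Under the same hypotheses, the argument allows the modulus to be multiplied by any factor below 2, but in general not by 2. We also give direct proofs of Hamann's necessary condition, for a convex feasible set and an outer function continuous at the reference value, and of his application to vector optimization with a uniformly continuous objective.

**Keywords.** Convex composite function; Normal cone; Vector optimization; Weak sharp minimum.

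## 1. INTRODUCTION

A function $h$ on a normed space has a sharp minimum at $x$ if $h(v)-h(x)$ is bounded below by a positive multiple of $\|v-x\|$ for $v$ near $x$. Such a minimizer is isolated. For instance, the composite of

$$f:\mathbb R^2\to\mathbb R,\quad f(p_1,p_2):=p_1(1+p_2^2),\qquad\text{and}\qquad g:\mathbb R\to\mathbb R,\quad g(q):=|q|,$$

is minimal on the whole line $C:=\{0\}\times\mathbb R$, and so has no sharp minimum. It nevertheless dominates the distance $\mathbf d(p,C):=\inf\{\|p-y\|\mid y\in C\}$. The following notion, studied by Burke and Ferris [1], describes this kind of growth.

**Definition.** Let $h$ map a normed space to $\mathbb R\cup\{+\infty\}$, let $\emptyset\ne S\subseteq B\cap\operatorname{dom}h$ and let $m>0$. One calls $S$ a set of weak sharp minima for $h$ on $B$ with modulus $m$ if

$$h(v)\ge h(y)+m\,\mathbf d(v,S)\quad\text{for all }v\in B,\ y\in S.$$

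The convex theory is developed in [2]. Nonconvex functions in finite dimensions are treated in [3], and convex composite problems in [4]. The main theorem of Hamann [5, Theorem 2.2] is a sufficient condition for $g\circ f$ that assumes no completeness of the spaces and no semicontinuity of $g$.

The usual way to prove such a result is to compare a point $v$ with a point $z$ of the candidate set $C$ at which some normal is roughly aligned with $v-z$. One must then keep $z$ close to the reference point. In complete spaces, Wei, Théra and Yao [6, Theorem 4.1], [7, Theorem 3.4] obtain related error bounds by means of approximate projection lemmas that include this control. The proof in [5], which is the only earlier proof of Hamann's theorem known to us, invokes the dual representation of $\mathbf d(\cdot,C)$ [8, Theorem 3.8.2]. It then fits together two balls and a tube around $C$, and for each $v$ lets an additive tolerance $\alpha$ tend to zero.

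In Section 2, we use a single tolerance for each $v$, namely $\alpha=\mathbf d(v,C)^2$, and test the resulting normal at the reference point. One line then gives both the location of $z$ and the required lower bound. The duality theorem, the tube, the matching of radii and the separate limit in $\alpha$ all disappear, and the modulus improves. The subgradient estimate that finishes the proof is Hamann's. Quadratic tolerances are a familiar device in the calculus of distance functions (cf. [9, Section 1.3.3]), and our test of the normal is the elementary half of the duality formula. What is new is the shorter arrangement. We also reprove the other two theorems of [5], the last one in Section 3. Neither is needed for the main proof.

In what follows, $X$ and $Y$ denote real normed spaces, $C\subseteq X$ is closed and convex, $f:X\to Y$ is a map, and $g:Y\to\mathbb R\cup\{+\infty\}$ is convex. We write $B(x,r)$ for open balls and $B_{X^*}$, $B_{Y^*}$ for the closed unit balls of the dual spaces. For $p\in\operatorname{dom}g$, $z\in S\subseteq X$ and a set $M$ of functionals, put

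$$\partial g(p):=\{y^*\in Y^*\mid y^*(q-p)\le g(q)-g(p)\text{ for all }q\in Y\},$$

$$N(S,z):=\{l^*\in X^*\mid l^*(w-z)\le0\text{ for all }w\in S\},$$

$$\sigma_M(q):=\sup\{l^*(q)\mid l^*\in M\},\qquad M\circ T:=\{l^*\circ T\mid l^*\in M\}.$$

## 2. CONDITIONS FOR WEAK SHARP MINIMA

We begin with the smoothness assumption and the statement to be proved.

**Definition.** The map $f$ is uniformly differentiable on $V\subseteq X$ if it has a bounded linear Gâteaux derivative at each point of $V$ and, for every $\varepsilon>0$, there is $\delta>0$ such that

$$\|f(p)-f(q)-f'(q)(p-q)\|\le\varepsilon\|p-q\|\quad\text{whenever }p,q\in V,\ \|p-q\|<\delta.$$

**Theorem 2.1** (Hamann [5, Theorem 2.2]). *Let $x\in C\subseteq A\subseteq X$ and $a,b,c,r>0$. Assume that $g\circ f$ is finite and constant on $C$ and that $f$ is uniformly differentiable on $B(x,r)$. For each $y\in C\cap B(x,r)$, let the set $M(y):=bB_{Y^*}\cap\partial g(f(y))$ be nonempty and satisfy*

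$$\sigma_{M(y)}(f'(y)(w-y))\ge\sigma_{aB_{X^*}\cap N(C,y)}(w-y)\quad\text{for all }w\in A.\tag{2.1}$$

*Assume also that*

$$\forall\alpha>0,\ v\in A\setminus C\quad\exists z\in C,\ L^*\in N(C,z)\cap B_{X^*}:\quad L^*(v-z)\ge c\|v-z\|-\alpha.\tag{2.2}$$

*Then, for some $s>0$ and $B:=\{u\in A\cap B(x,s)\mid\mathbf d(u,C)\le cs\}$,*

$$g(f(v))\ge g(f(y))+\frac{ac}2\,\mathbf d(v,C)\quad\text{for all }v\in B,\ y\in C.$$

*Consequently, $C\cap B(x,s)$ is a set of weak sharp minima for $g\circ f$ with modulus $ac/2$ on $B':=\{u\in B\mid \mathbf d(u,C)=\mathbf d(u,C\cap B(x,s))\}$.*

We prove it in the following stronger form.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, for every $m\in\,]0,ac[$ there is $s>0$ such that*

$$g(f(v))\ge g(f(y))+m\,\mathbf d(v,C)\quad\text{for all }v\in A\cap B(x,s),\ y\in C.$$

*Proof.* Equality holds for $v\in C$, so only points $v\in A\setminus C$ near $x$ need attention. For each of them, choose $z$ and $L^*$ by (2.2) with $\alpha:=\mathbf d(v,C)^2$, which is positive because $C$ is closed. Since $x,z\in C$, we have $\alpha\le\|v-x\|\,\|v-z\|$ and $L^*(x-z)\le0$. Therefore

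$$(c-\|v-x\|)\,\|v-z\|\le L^*(v-z)\le L^*(v-x)\le\|v-x\|.\tag{2.3}$$

Let $v\to x$. By (2.3), $\|v-z\|\to0$, so that $z\to x$. Hence (2.1) eventually applies at $z$, and uniform differentiability shows that $R:=f(v)-f(z)-f'(z)(v-z)$ is $o(\|v-z\|)$. We obtain

$$
\begin{aligned}
g(f(v))-g(f(z))&\ge\sigma_{M(z)}(f'(z)(v-z))-b\|R\|&&\text{(subgradients of norm at most }b)\\
&\ge aL^*(v-z)-b\|R\|&&\text{(by (2.1))}\\
&\ge(ac-o(1))\,\|v-z\|&&\text{(by (2.3))}.
\end{aligned}
$$

The coefficient in the last line exceeds $m$ once $v$ is close enough to $x$. As $\|v-z\|\ge\mathbf d(v,C)$ and $g(f(z))=g(f(y))$, the proof is complete. $\square$

Theorem 2.1 is the case $m=ac/2$, restricted to $B$. Its last assertion follows because $x\in C\cap B(x,s)\subseteq B'$ and the two distances agree on $B'$.

**Remark 2.1.** The term $o(1)$ above equals $a\|v-x\|+b\|R\|/\|v-z\|$, so a radius can be read off. Choose $\rho\le r$ such that the inequality defining uniform differentiability holds for all $p,q\in B(x,\rho)$ with $\varepsilon=(ac-m)/(2b)$. If $\|v-x\|\le c/2$, then (2.3) gives $\|z-x\|\le(1+2/c)\|v-x\|$. One may thus take

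$$s=\min\left\{\frac c2,\ \frac{c\rho}{c+2},\ \frac{ac-m}{2a}\right\}.$$

**Remark 2.2.** The value $m=ac$ cannot be admitted. Take $X=Y=A=\mathbb R$, $C=\{0\}$, $f(p)=p-p^2$ and $g=|\cdot|$. The hypotheses hold with $a=b=c=r=1$, but $g(f(v))<\mathbf d(v,C)$ for $0<v<1$.

We turn to the necessary condition. Its proof in [5] combines a chain rule, the support function formulas for the directional derivatives of $g$ and $\mathbf d(\cdot,C)$, and a lemma that converts inequalities between support functions into inclusions. Testing a normal as in (2.3) reduces it to one separation. We use two textbook facts (see [8]):

- A convex function that is finite and continuous at a point is Lipschitz near that point.
- If $O$ and $D$ are disjoint nonempty convex sets and $O$ is open, there are a continuous linear functional $\varphi$ and $\beta\in\mathbb R$ with $\varphi<\beta$ on $O$ and $\varphi\ge\beta$ on $D$.

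**Theorem 2.3** (cf. [5, Theorem 2.3]). *Let $x\in C\subseteq A\subseteq X$ with $A$ convex, and let $a,c>0$. Assume that $f$ is continuous at $x$ and Gâteaux-differentiable on $C$, that $f'$ is bounded on $C\cap W$ for a neighborhood $W$ of $x$, and that $g$ is finite and continuous at $f(x)$. Let $C$ be a set of weak sharp minima for $g\circ f$ on $\{u\in A\mid\mathbf d(u,C)\le c\}$ with modulus $a$. Then there are $b,d,s>0$ such that every $z\in C\cap B(x,s)$ satisfies $\partial g(f(z))\subseteq bB_{Y^*}$ and*

$$
\begin{aligned}
aB_{X^*}\cap N(C,z)&\subseteq\partial g(f(z))\circ f'(z)+N(A,z)\\
&=\big(dB_{X^*}\cap(\partial g(f(z))\circ f'(z))\big)+N(A,z).
\end{aligned}\tag{2.4}
$$

*Proof.* Let $g$ be $b$-Lipschitz on an open ball $U$ around $f(x)$, and choose $s$ with $B(x,s)\subseteq W\cap f^{-1}(U)$. Fix $z\in C\cap B(x,s)$ and write $p:=f(z)$, $T:=f'(z)$. Subgradients at $p\in U$ have norm at most $b$. This gives the equality in (2.4) for any $d>b\sup_{C\cap W}\|f'\|$.

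Let $l^*\in aB_{X^*}\cap N(C,z)$. For $w\in X$ and $y\in C$ we have $l^*(w-z)\le l^*(w-y)\le a\|w-y\|$, and so $l^*(w-z)\le a\,\mathbf d(w,C)$. For $u\in A-z$ and $t\downarrow0$, weak sharpness, the Lipschitz property and convexity give in turn

$$
\begin{aligned}
t\,l^*(u)&\le g(f(z+tu))-g(p)\\
&=g(p+tTu)-g(p)+o(t)\\
&\le t\,(g(p+Tu)-g(p))+o(t).
\end{aligned}
$$

Thus $l^*(u)\le g(p+Tu)-g(p)$. It follows that the convex set $D:=\{(Tu,l^*(u))\mid u\in A-z\}$ misses the interior of the convex set

$$E:=\{(q,\tau)\in Y\times\mathbb R\mid g(p+q)-g(p)\le\tau\}.$$

This interior contains $(0,1)$. Hence some $\varphi(q,\tau)=y^*(q)-\lambda\tau$ satisfies $\varphi\ge\beta$ on $D$ and $\varphi<\beta$ on $\operatorname{int}E$, and therefore $\varphi\le\beta$ on $E$. From $(0,0)\in D\cap E$ we get $\beta=0$, and since $\varphi(0,1)<0$ we may normalize $\lambda=1$. The inequality on $E$ now says that $y^*\in\partial g(p)$. The inequality on $D$ says that $l^*-y^*\circ T\in N(A,z)$. $\square$

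**Remark 2.3.** Evaluating (2.4) at $w-z$, for $w\in A$, yields (2.1) on $C\cap B(x,s)$, and the choice $l^*=0$ shows that $M(z)\ne\emptyset$. In [5, Remark 2.2], condition (2.1) is deduced for Banach spaces and continuously differentiable $f$ with $f'(x)$ surjective. The hypotheses of Theorem 2.3 already suffice.

## 3. AN APPLICATION IN VECTOR OPTIMIZATION

Let $Y$ be ordered by a closed convex pointed cone $K$. The problem of minimizing $f$ on $A$ is scalarized in [5] by $g:=\mathbf d(\cdot,-K)$. This function is convex and $1$-Lipschitz, so its subdifferentials are nonempty subsets of $B_{Y^*}$. For $b=1$, we therefore have $M(y)=\partial g(f(y))\neq\emptyset$. The next result, which is modeled on super efficiency, also needs no dual argument once Theorem 2.2 is available.

**Theorem 3.1** (cf. [5, Theorem 3.1]). *Let the hypotheses of Theorem 2.1 hold with $g=\mathbf d(\cdot,-K)$ and $b=1$, and let $f$ be uniformly continuous on $A$. Then there is $s>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $v\in A\cap B(x,s)$,*

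$$f(v)\in f(C)+B(0,\delta)-K\quad\Longrightarrow\quad f(v)\in f(C)+B(0,\varepsilon).$$

*Proof.* Take $s$ from Theorem 2.2 with $m:=ac/2$. Given $\varepsilon$, choose $\gamma>0$ such that points of $A$ at distance less than $\gamma$ have images at distance less than $\varepsilon$, and set $\delta:=m\gamma$. Suppose that $f(v)=f(y)+h-k$ with $y\in C$, $\|h\|<\delta$ and $k\in K$. Since $-K-k\subseteq-K$, we have $g(f(v))\le g(f(y)+h)\le g(f(y))+\|h\|$. Hence

$$m\,\mathbf d(v,C)\le g(f(v))-g(f(y))<m\gamma.$$

Some $z\in C$ therefore satisfies $\|v-z\|<\gamma$, and then $\|f(v)-f(z)\|<\varepsilon$. $\square$

## 4. CONCLUSIONS

Hamann's sufficient condition follows from the single line (2.3) and the subgradient inequality. With his hypotheses unchanged, the growth estimate holds near $x$ for every modulus below $ac$, and it can fail for $ac$ itself. His necessary condition follows from the same test of a normal and one separation, and his application follows from the triangle inequality.
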